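\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CSP}{\operatorname{CSP}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Er}{E_{=}}

\title{A short proof of the CSP dichotomy for reducts of\\ Henson graphs and homogeneous equivalence relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodirsky, Martin, Pinsker and Pongr\'acz proved that a finite-signature structure which is first-order definable in a Henson graph, or in a countably infinite homogeneous equivalence relation, has a constraint satisfaction problem that is in P or NP-complete. We give a short proof of both theorems. It uses no polymorphisms of arity greater than one and no earlier CSP classification. The only substantial result that it quotes, apart from textbook NP-completeness results, is the Ne\v{s}et\v{r}il--R\"odl theorem, which is applied once, to an endomorphism.

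As before, the two theorems and the known classification for the random graph, which we do not reprove, give the dichotomy for all countably infinite homogeneous graphs.
\end{abstract}

\section{Introduction}

\subsection{Constraint satisfaction problems}
Let $\Gamma$ be a structure with finitely many relations. An instance of the \emph{constraint satisfaction problem} $\CSP(\Gamma)$ is a finite conjunction of atomic formulas, and the task is to decide whether it is satisfiable in $\Gamma$. For finite $\Gamma$ this problem is in P or NP-complete~\cite{Bulatov,Zhuk}. Bodirsky and Pinsker conjectured that the same is true when $\Gamma$ is first-order definable in a finitely bounded homogeneous structure; see~\cite{MP} for background.

\subsection{Homogeneous graphs and their reducts}
A graph is \emph{homogeneous} if its finite partial isomorphisms extend to automorphisms. By a theorem of Lachlan and Woodrow~\cite{LW}, a countably infinite homogeneous graph is, up to complementation, one of the following:
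\begin{itemize}
\item the random graph;
\item the \emph{Henson graph} $H_n$ for some $n\ge3$, whose finite induced subgraphs are exactly the finite $K_n$-free graphs;
\item the disjoint union $C_n^s$ of $n$ cliques of size $s$, where $n=\omega$ or $s=\omega$.
\end{itemize}
The last family is also known as the \emph{homogeneous equivalence relations}. A \emph{reduct} of a graph is a structure on its vertex set whose relations are first-order definable in the graph without parameters.

The CSPs of reducts were classified by Bodirsky and K\'ara for the edgeless graph~\cite{BK}, by Bodirsky and Wrona for $C_\omega^\omega$~\cite{BW}, and by Bodirsky and Pinsker for the random graph~\cite{BP}. Bodirsky, Martin, Pinsker and Pongr\'acz~\cite{BMPP} settled all remaining cases by a Ramsey-theoretic analysis of polymorphisms of arity up to three. For the Henson graphs, the simplest proof known to us is the later one of Mottet and Pinsker~\cite{MP}. It is an application of their theory of smooth approximations, and so rests on a loop lemma, on clones of canonical functions, and on a reduction to finite-domain CSPs. The graphs $C_n^\omega$ with $n$ finite are also covered by the dichotomy for reducts of unary structures~\cite{BM}.

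\subsection{Results}
We give new proofs of the two main theorems of~\cite{BMPP}.

\begin{theorem}\label{thm:henson}
For every $n\ge3$ and every reduct $\Gamma$ of $H_n$ with finite signature, $\CSP(\Gamma)$ is in {\rm P} or {\rm NP}-complete.
\end{theorem}

\begin{theorem}\label{thm:equiv}
Let $1\le n,s\le\omega$, with $n=\omega$ or $s=\omega$. For every reduct $\Gamma$ of $C_n^s$ with finite signature, $\CSP(\Gamma)$ is in {\rm P} or {\rm NP}-complete.
\end{theorem}

The dichotomies of~\cite{BK} and~\cite{BW}, which are quoted in~\cite{BMPP}, are proved here along the way. Theorems~\ref{thm:henson2} and~\ref{thm:equiv2} say where the border between the two complexities lies.

A graph and its complement have the same reducts, and by~\cite{BP} every finite-signature reduct of the random graph has a CSP that is in P or NP-complete. Hence we obtain the same corollary as~\cite{BMPP}.

\begin{corollary}
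The CSP of a finite-signature reduct of a countably infinite homogeneous graph is in {\rm P} or {\rm NP}-complete.
\end{corollary}

\subsection{The strategy}

\subsubsection{Henson graphs}
An argument about endomorphisms reduces the problem to the case where $\Gamma$ can express the edge relation. We then ask one question: if each of two pairs of variables can be a non-edge in a solution of an instance, can both be non-edges at once?

If the answer is always yes, we propagate the constraints and put a non-edge wherever one is still allowed. This solves the CSP.

Otherwise $\Gamma$ expresses a fragment of the disjunction $E(x,y)\vee E(u,v)$, which we call a \emph{fork}. The absence of $K_n$ lets $\Gamma$ say that three vertices do not form a triangle. A positive clause of length two and a negative clause of length three suffice to encode 3-SAT. The one obstacle is that a fork may force unwanted edges or equalities between its two pairs. To remove them, we join two copies of the fork along two sides of a forbidden triangle. Doing this once makes the pairs disjoint, and doing it again leaves no edges between them.

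\subsubsection{Equivalence relations}
Forks, and the same way of joining them, also handle the graphs $C_n^s$. When there are two classes, or the classes have two elements, the algorithm ends by solving linear equations over $\mathbb F_2$. No Ramsey theory is needed in this part.

\subsubsection{Sources of the ideas}
Our two sections on endomorphisms are streamlined versions of~\cite[Sections~3.1 and~6.1]{BMPP}. The method for Henson graphs goes back to Thomas~\cite{Thomas}, and Lemma~\ref{lem:regular} is a special case of canonisation with constants~\cite{BPT}.

Extracting a binary disjunction from a non-Horn relation is a known route to hardness~\cite{BJO}. Implications between orbits of pairs are composed in work on local consistency~\cite{Wrona,NPW}, and chaining gadgets to separate their ends is familiar from the signal senders of graph Ramsey theory~\cite{BEL}. Our basic algorithm is the one for max-closed constraints~\cite{JC}, applied to pairs of variables. For binary constraints, this algorithm and the case $n=3$ of the observation behind Lemma~\ref{lem:reflexive} also appear in~\cite{NSP}. Lemma~\ref{lem:affine} is a variant of a standard fact on Boolean relations~\cite{CH}. What we add is that these elementary devices can replace the entire analysis of higher-arity polymorphisms.

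\subsection{Overview}
Section~\ref{sec:prelim} introduces forks, the hardness reduction and the basic algorithm. Sections~\ref{sec:endH} to~\ref{sec:sumH} prove Theorem~\ref{thm:henson}. Sections~\ref{sec:endC} to~\ref{sec:sumC} prove Theorem~\ref{thm:equiv} and depend only on Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic facts}
Throughout, $(V,E)$ is one of the graphs $H_n$ or $C_n^s$, and $\Gamma$ is a reduct of it with finite signature. For auxiliary purposes we also allow the finite edgeless graphs $C_n^1$. Automorphisms are those of $(V,E)$, and endomorphisms are those of $\Gamma$.

We write $N(x,y)$ for $x\ne y\wedge\neg E(x,y)$, and $\Er$ for the reflexive closure of $E$. In $C_n^s$ the latter is an equivalence relation, also written $\Eq$, and we speak of its \emph{classes}. Each pair of vertices has one of the three \emph{types} $=$, $E$, $N$. The letters $p,q$ stand for pairs.

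A \emph{copy} of a tuple or of a finite set is its image under an automorphism. By homogeneity, two tuples are copies of each other exactly when corresponding pairs of entries have the same type. Definable relations are closed under taking copies. Two tuples or sets are \emph{far} from each other if $N$ holds between every vertex of one and every vertex of the other. In $H_n$ and in $C_\omega^s$, every tuple has a copy far from any given finite set.

There is a number $m\ge3$, depending only on the graph, with the following property.
\begin{itemize}
\item[(L)] A labelling of the pairs of a finite set $X$ by types is induced by a map $X\to V$, provided this is so on every subset of size at most $m$.
\end{itemize}
Indeed, the triples ensure that the label $=$ is a congruence and, for $C_n^s$, that $\Eq$ is transitive. It only remains to exclude cliques or independent sets of a fixed size. By (L), $\CSP(\Gamma)$ is in NP: guess the labelling.

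\subsection{Primitive positive definitions and endomorphisms}
A relation is \emph{pp-definable} if it can be defined from the relations of $\Gamma$ and equality by conjunction and existential quantification. Constraints from a fixed finite list of pp-definable relations may be used in hardness reductions, since they can be replaced by their definitions. The next lemma is a special case of a theorem from~\cite{BN}.

\begin{lemma}\label{lem:orbit}
If $O\in\{E,N\}$ is non-empty and preserved by all endomorphisms, then $O$ is pp-definable.
\end{lemma}
\begin{proof}
Fix $(u,v)\in O$ and finite sets $\{u,v\}\subseteq B_1\subseteq B_2\subseteq\cdots$ with union $V$. The images of $(u,v)$ under homomorphisms from the substructure $\Gamma[B_i]$ to $\Gamma$ form a pp-definable relation containing $O$. Suppose it is never equal to $O$. Then the homomorphisms sending $(u,v)$ outside $O$, taken up to automorphisms and ordered by restriction, form an infinite finitely branching tree. Along an infinite branch we can choose representatives that extend each other. Their union is an endomorphism that does not preserve $O$.
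\end{proof}

An \emph{equality structure} is a reduct of an edgeless graph, that is, a structure invariant under all permutations of its domain. Call $\Gamma$ \emph{degenerate} if every finite set is mapped onto an independent set by some endomorphism, or if the same holds with cliques in place of independent sets.

\begin{lemma}\label{lem:deg}
\begin{enumerate}
\item[(a)] If $\Gamma$ is degenerate, then $\CSP(\Gamma)$ is the CSP of the equality structure $\Gamma[X]$, where $X$ is an independent set (respectively, a clique) of maximum cardinality.
\item[(b)] If an endomorphism identifies the entries of a pair of type $O\in\{E,N\}$, then every finite set is mapped by some endomorphism onto a set without pairs of type $O$. In particular, $\Gamma$ is degenerate.
\item[(c)] Suppose that some finite set is not mapped onto an independent set by any endomorphism. Then there is a \emph{critical set}: a finite set $A$ with $e\ge1$ edges such that every endomorphic image of every copy of $A$ has at least $e$ edges.
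\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every solution can be moved into $X$ by an endomorphism followed by an automorphism. Tuples in $X$ that satisfy the same equalities are copies of each other.

(b) As long as the set has a pair of type $O$, move that pair to the given one and apply the endomorphism. Each step makes the set smaller.

(c) Among the sets as in the hypothesis, take one with the fewest edges.
\end{proof}

\subsection{Forks}

\begin{definition}
Let $O\in\{E,N\}$. An \emph{$O$-fork} is a pp-definable $4$-ary relation $F(p,q)$ that has a tuple with $p\in O$ and a tuple with $q\in O$, but no tuple with both. We call two such tuples \emph{witnesses}.
\end{definition}

\begin{lemma}\label{lem:fork}
Let $O\in\{E,N\}$ and $R\neq\emptyset$ be pp-definable. Let $P$ be a set of pairs of coordinates of $R$, each of which has type $O$ in some tuple of $R$. Then either all pairs in $P$ have type $O$ in one tuple of $R$, or the projection of $R$ to some two pairs in $P$ contains an $O$-fork.
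\end{lemma}
\begin{proof}
Suppose the first alternative fails, and take a minimal subset of $P$ for which it fails. This subset has two distinct members $p,q$. Impose $O$ on its other members and project to $(p,q)$.
\end{proof}

Our main construction takes a $4$-ary relation $F$ and a ternary relation $J(u,v,w)$ that is symmetric in $u$ and $w$, and produces
\[
F^J(p,p')\;:\Longleftrightarrow\;\exists u,v,w\;\big(F(p,u,v)\wedge J(u,v,w)\wedge F(p',w,v)\big).
\]
This relation is symmetric in $p$ and $p'$. When $J$ is $E(u,w)$ or $N(u,w)$, we write $F^E$ or $F^N$.

\begin{lemma}\label{lem:sat}
Let the graph be $H_n$ or $C_\omega^s$, and let $O$ be one of the types $=$ and $E$. Suppose that there are pp-definable relations $S(p_1,p_2,p_3)$ and $D(p,q)$ such that
\begin{enumerate}
\item[(i)] every tuple of $S$ has some $p_i\in N$, and for each $i$ some tuple of $S$ has $p_i\in N$ and the other two pairs in $O$;
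\item[(ii)] no tuple of $D$ has $p,q\in N$, and $D$ contains tuples $(p,q)$ with $p$ far from $q$ of each of the types $(N,O)$, $(O,N)$, $(O,O)$.
\end{enumerate}
Then $\CSP(\Gamma)$ is {\rm NP}-hard.
\end{lemma}
\begin{proof}
Take an instance of 3-SAT in which no clause contains complementary literals. Introduce a pair of variables for each occurrence of a literal. Impose $S$ on the three pairs of each clause, and $D$ on any two pairs that belong to complementary literals.

In a solution, the pairs of type $N$ select a literal from every clause and never select complementary literals. So the formula is satisfiable. Conversely, given a satisfying assignment, select one true literal in each clause. Satisfy $S$ by a tuple in which the selected pair has type $N$ and the other two have type $O$, and take these tuples pairwise far. Since $D$ contains all copies of the tuples in~(ii), every constraint holds.
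\end{proof}

\subsection{Propagation}\label{sec:prop}
Given an instance of $\CSP(\Gamma)$, view each constraint as a relation on its set of variables. Add a trivial constraint on every set of at most $m$ variables. While two constraints have different projections to a common pair of variables, restrict each by the projection of the other. Reject if a constraint becomes empty.

Up to copies, each constraint has a bounded number of tuples, so this takes polynomial time. The solutions do not change, and all constraints stay pp-definable. If we do not reject, we call the resulting instance \emph{consistent}. We then write $L_{xy}$ for the common projection to $(x,y)$ of the constraints that involve $x$ and $y$.

Order the types so that $=$ is the smallest and $N$ the largest. A tuple of a relation $R$ is \emph{generic} if, on every pair of coordinates, it has the largest type that occurs there in $R$.

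\begin{lemma}\label{lem:generic}
\begin{enumerate}
\item[(a)] If every non-empty pp-definable relation has a generic tuple, then $\CSP(\Gamma)$ is in {\rm P}.
\item[(b)] The hypothesis of (a) holds if $N$ is pp-definable, there is no $N$-fork, and either $E=\emptyset$ or $\Er$ is not pp-definable.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In a consistent instance, label each pair $(x,y)$ by the largest type in $L_{xy}$. On the variables of any constraint, this labelling is induced by a generic tuple of that constraint. By (L) it is induced by a map to $V$, and this map is a solution.

(b) By Lemma~\ref{lem:fork}, some tuple has type $N$ on every pair of coordinates where $N$ occurs at all. The projection to any other pair is a pp-definable subset of $\Er$, so it consists of a single type.
\end{proof}

\subsection{Equality constraints}
For Theorem~\ref{thm:henson} we need the next lemma only when $s=1$.

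\begin{lemma}\label{lem:Nfork}
Let $\Gamma$ be a reduct of $C_\omega^s$ that pp-defines $N$, and also $E$ if $s>1$. If there is an $N$-fork, then $\CSP(\Gamma)$ is {\rm NP}-hard.
\end{lemma}
\begin{proof}
Let $F$ be an $N$-fork and $(x,y,u,v)$ a witness with $N(u,v)$, so that $\Eq(x,y)$. We may assume $x=y$; otherwise we pass to the $N$-fork defined by $\exists z\,(E(y,z)\wedge F(x,z,u,v))$. The vertex $x$ is equivalent to at most one of $u,v$. After exchanging the last two coordinates of $F$ if necessary, $v$ is therefore far from $(x,u)$.

We apply Lemma~\ref{lem:sat} with $O$ the type $=$ and with $D=F^N$. By transitivity of $\Eq$, no tuple of $D$ has both pairs in $N$. Let $(p,u_0,v_0)$ be either witness of $F$, and let $(x',w)$ be a copy of $(x,u)$ far from it. Then $N(u_0,w)$ holds, and $(x',x',w,v_0)$ is a copy of $(x,x,u,v)$. Thus $(p,x',x')\in D$. Since $D$ is symmetric, this proves~(ii). For $S$, take the triples of pairs $((a,b),(b,c),(c,d))$ with $N(a,d)$.
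\end{proof}

\begin{corollary}[\cite{BK}]\label{cor:equality}
The CSP of a countably infinite equality structure with finite signature is in {\rm P} or {\rm NP}-complete.
\end{corollary}
\begin{proof}
If some endomorphism is not injective, then by Lemma~\ref{lem:deg}(b) it suffices to test a constant assignment. Otherwise $N$ is pp-definable by Lemma~\ref{lem:orbit}, and Lemma~\ref{lem:generic} or Lemma~\ref{lem:Nfork} applies.
\end{proof}

\section{Endomorphisms over Henson graphs}\label{sec:endH}

In Sections~\ref{sec:endH} to~\ref{sec:sumH} the graph is $H_n$. The union of two $K_n$-free graphs along a common induced subgraph is $K_n$-free. So, given a finite $B\subseteq V$ and a finite $K_n$-free graph that shares an induced subgraph with $B$, we can \emph{glue} that graph to $B$ inside $V$: its remaining vertices are placed outside $B$ and have no neighbours in $B$ outside the shared part.

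We use the following form of the Ne\v{s}et\v{r}il--R\"odl theorem. It follows from the usual statement by treating the ordered graphs with at most $k$ vertices one after another.

\begin{theorem}[\cite{NR}]\label{thm:NR}
For every finite linearly ordered $K_n$-free graph $B$ and all $k,r\ge1$ there is a finite linearly ordered $K_n$-free graph $W$ with the following property. Whenever the subsets of $W$ of size at most $k$ are coloured with $r$ colours, $W$ has an induced ordered subgraph isomorphic to $B$ in which any two such subsets that are isomorphic as ordered graphs have the same colour.
\end{theorem}

Fix an edge $uv$. Give $u$ and $v$ labels of their own, and label every other vertex by its set of neighbours in $\{u,v\}$. A second graph $G$ on the vertex set $V$ is \emph{uniform} on $B\subseteq V$ if, for distinct $x,y\in B$, whether $xy\in G$ depends only on the labels of $x$ and $y$ and on whether $xy\in E$.

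\begin{lemma}\label{lem:regular}
For every graph $G$ on $V$ there is a graph that is uniform on $V$ and agrees on each finite set with $\alpha^{-1}(G)$ for some automorphism $\alpha$ fixing $u$ and $v$.
\end{lemma}
\begin{proof}
By compactness it suffices, for each finite $B\supseteq\{u,v\}$, to find such an $\alpha$ with $\alpha^{-1}(G)$ uniform on $B$. Order $B$ so that it starts with $u,v$ and each label occupies an interval. Take $W$ from Theorem~\ref{thm:NR} with $k=4$ and $r=2^6$, and regard it as an induced subgraph of $H_n$.

For each edge $a<b$ of $W$ fix an automorphism $\alpha_{ab}$ sending $(a,b)$ to $(u,v)$. Colour each set of three or four vertices that starts with an edge $a<b$ by the ordered graph that $\alpha_{ab}^{-1}(G)$ induces on it. Colour the other sets arbitrarily. The theorem gives an embedding of $B$ into $W$, which we extend to an automorphism $\gamma$. Then $\alpha=\alpha_{\gamma(u)\gamma(v)}\circ\gamma$ is as required, because the ordered graph on $\{u,v,x,y\}\subseteq B$ is determined by the labels of $x,y$ and by whether $xy\in E$.
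\end{proof}

\begin{proposition}\label{prop:endH}
Either every finite set is mapped onto an independent set by some endomorphism, or $E$ is pp-definable.
\end{proposition}
\begin{proof}
Suppose that neither holds. Let $A$ be a critical set, with $e$ edges. By Lemma~\ref{lem:orbit} there are an endomorphism $f$ and an edge $uv$ with $\neg E(f(u),f(v))$. The graph $G=f^{-1}(E)$ is $K_n$-free, has at least $e$ edges on each copy of $A$, and does not contain $uv$. These three properties pass to the graph given by Lemma~\ref{lem:regular}, so we may assume that $G$ is uniform on $V$. We show that $G=E$, which is a contradiction. Neighbours and cliques refer to $E$ unless stated otherwise.

Let $C=\{u,v\}$, and let $U$ be the set of vertices outside $C$ with no neighbour in $C$. For $w\in V$, let $U_w$ be the set of vertices outside $C\cup\{w\}$ with no neighbour in $C\setminus\{w\}$. Call a set \emph{clean} if $G$ and $E$ agree on it. We use two rules.
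\begin{itemize}
\item[(R1)] \emph{If $X$ is one of $U$, $U_w\cup\{w\}$, $V\setminus C$, $V$, and $G\subseteq E$ on $X$, then $X$ is clean.} By gluing, every edge in $X$ lies in a copy of $A$ inside $X$. On this copy $G$ has at least $e$ edges, all of them among the $e$ edges of $E$.
\item[(R2)] \emph{If $N(x,y)$, and $K$ is an $(n-2)$-clique of common neighbours of $x,y$ such that $K\cup\{x\}$ and $K\cup\{y\}$ are clean, then $xy\notin G$.} Otherwise $G$ would contain $K_n$.
\end{itemize}

\emph{Step 1: $U$ is clean.} By uniformity, $G$ contains all or none of the non-edges in $U$. Since $U$ contains an independent set of size $n$, it contains none. Apply (R1).

\emph{Step 2: if $U_w$ is clean, then so is $U_w\cup\{w\}$.} The non-neighbours of $w$ in $U_w$ lie in $U$, so $G$ joins $w$ to all of them or to none. They include an $(n-1)$-clique, which is a clique of $G$ by Step~1. Hence $G$ joins $w$ to none of them. Apply (R1).

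\emph{Step 3: $V\setminus C$ is clean.} For $w\notin C$ we have $U_w=U\setminus\{w\}$, so $U\cup\{w\}$ is clean by Steps~1 and~2. By gluing, any $x,y\notin C$ with $N(x,y)$ have an $(n-2)$-clique of common neighbours in $U$. Apply (R2) and then (R1).

\emph{Step 4: $V$ is clean.} Let $x\in C$ and $N(x,y)$. Then $y\notin C$, since $uv$ is an edge. By Steps~2 and~3, both $U_x\cup\{x\}$ and $U_x\cup\{y\}$ are clean. By gluing, $x$ and $y$ have an $(n-2)$-clique of common neighbours in $U_x$. Apply (R2) and then (R1).
\end{proof}

\section{CSPs over Henson graphs}\label{sec:cspH}

In this section we assume that $E$ is pp-definable. Let $T(x,y,z)$ say that $x,y,z$ do not form a triangle. This holds exactly when some $(n-3)$-clique is completely joined to $x$, $y$ and $z$. So $T$ is pp-definable, and hence so are
\begin{align*}
\neg E(x,y)&\iff\exists z\,\big(E(x,z)\wedge E(y,z)\wedge T(x,y,z)\big),\\
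x\ne y&\iff\exists z\,\big(E(x,z)\wedge\neg E(y,z)\big),
\end{align*}
and their conjunction $N$.

\begin{lemma}\label{lem:reflexive}
If $\Er$ is pp-definable, then there is an $N$-fork.
\end{lemma}
\begin{proof}
The formula $E(a,b)\wedge\Er(a,y)\wedge\Er(b,y)\wedge T(a,b,y)$ says that $y$ is an end of the edge $ab$. Add the conjunct $E(y,z)$. Then each of the pairs $(a,z)$ and $(b,z)$ can have type $N$, but not both.
\end{proof}

\begin{proposition}\label{prop:hardH}
If there is an $N$-fork, then $\CSP(\Gamma)$ is {\rm NP}-hard.
\end{proposition}
\begin{proof}
Let $F$ be an $N$-fork.

\emph{Step 1: we may assume that in every tuple of $F$, each of the two pairs has distinct entries.} Consider a witness $(x,y,q)$ with $q\in N$. If $E(x,y)$ holds, add the conjunct $x\ne y$ to $F$. If $x=y$, replace $F$ by the relation on $(y,z,q)$ defined by
\[
\exists x\,\big(F(x,y,q)\wedge\neg E(x,y)\wedge E(x,z)\wedge y\ne z\big).
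\]
Here $q\in N$ is still possible, and it forces $x=y$ and hence $E(y,z)$. The other witness of $F$ has $N(x,y)$, and there we can choose $z$ with $N(y,z)$. So the new relation is an $N$-fork. Now treat the second pair in the same way.

From now on, $F(p,q)$ implies $E(p)\vee E(q)$, and the witnesses have types $(E,N)$ and $(N,E)$. Put
\[
J(u,v,w)\;:\Longleftrightarrow\;E(u,w)\wedge T(u,v,w).
\]
Then $F^J(p,p')$ implies $E(p)\vee E(p')$, since otherwise $u,v,w$ would form a triangle.

\emph{Step 2: $F^J$ has tuples with four distinct entries of each of the types $(N,E)$, $(E,N)$, $(E,E)$.} In the witness $(p,u,v)$ of type $(E,N)$, the edge $p$ cannot contain both $u$ and $v$. After exchanging the last two coordinates of $F$ if necessary, it does not contain $v$.

Now prescribe one of the three types for $(p,p')$. Choose distinct $u,v,w$ such that $uw$ is an edge, $uv$ is an edge exactly if $p$ is to have type $N$, and $wv$ is an edge exactly if $p'$ is to have type $N$. Then $J(u,v,w)$ holds. Glue a copy $(p,u,v)$ of the appropriate witness to $\{u,v,w\}$ along $u,v$. Glue a copy $(p',w,v)$ of the appropriate witness to the result along $w,v$. Then $(p,p')\in F^J$. The two copies share only $v$. At least one of $p,p'$ is an edge, and that pair does not contain $v$. So $p$ and $p'$ are disjoint.

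\emph{Step 3: repeat Step 2 with $F^J$ in place of $F$.} We now use witnesses with four distinct entries. So $p$ and $p'$ both avoid $\{u,v,w\}$, and the gluing makes them far from each other. Thus $D=(F^J)^J$ satisfies condition~(ii) of Lemma~\ref{lem:sat} with $O=E$.

For $S$, take the triples of pairs $((x,y),(y,z),(z,x))$ where $x,y,z$ are distinct and $T(x,y,z)$ holds. Lemma~\ref{lem:sat} now gives the result.
\end{proof}

\section{Summary for the Henson graphs}\label{sec:sumH}

\subsection{Proof of the dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:henson}]
If $E$ is not pp-definable, then by Proposition~\ref{prop:endH} and Lemma~\ref{lem:deg}(a), $\CSP(\Gamma)$ is the CSP of an infinite equality structure, and Corollary~\ref{cor:equality} applies. So let $E$, and hence $N$, be pp-definable. If there is an $N$-fork, then $\CSP(\Gamma)$ is NP-complete by Proposition~\ref{prop:hardH}. If there is none, then $\Er$ is not pp-definable by Lemma~\ref{lem:reflexive}, and $\CSP(\Gamma)$ is in P by Lemma~\ref{lem:generic}.
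\end{proof}

\subsection{Discussion}
The proof also yields the tractability criterion of~\cite{BMPP}, together with a simple relation responsible for hardness. Let $H_n^2$ be the graph on $V^2$ in which two vertices are adjacent if they are adjacent in both coordinates. It is $K_n$-free, so it embeds into $H_n$. A map $g\colon V^2\to V$ \emph{preserves} a relation $R$ if $g(t,t')\in R$, computed entrywise, for all $t,t'\in R$.

\begin{theorem}\label{thm:henson2}
Let $\Gamma$ be a finite-signature reduct of $H_n$ that pp-defines $E$. Exactly one of the following holds.
\begin{enumerate}
\item[(1)] Every embedding $g\colon H_n^2\to H_n$ preserves all pp-definable relations, and $\CSP(\Gamma)$ is in {\rm P}.
\item[(2)] The relation $x\ne y\wedge u\ne v\wedge(E(x,y)\vee E(u,v))$ is pp-definable, and $\CSP(\Gamma)$ is {\rm NP}-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose there is an $N$-fork, and take $D$ and $J$ from the proof of Proposition~\ref{prop:hardH}. Then $D^J$ is contained in the relation in~(2). For the reverse inclusion, given $(p,p')$, choose $u,v,w$ as in Step~2 and far from $p$ and $p'$.

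Suppose there is no $N$-fork, and let $t,t'$ lie in a pp-definable relation $R$. Impose on $R$ all edges and equalities common to $t$ and $t'$, and take a generic tuple of the result. As $\Er$ is not pp-definable, this tuple has type $N$ on all other pairs of coordinates. So it is a copy of $g(t,t')$.

Finally, $g$ does not preserve the relation in~(2).
\end{proof}

\section{Endomorphisms over homogeneous equivalence relations}\label{sec:endC}

\begin{proposition}\label{prop:endC}
Let $\Gamma$ be a non-degenerate reduct of $C_n^s$, where $n=\omega$ or $s=\omega$. Then $n,s\ge2$, and $E$ and $N$ are pp-definable.
\end{proposition}
\begin{proof}
If $n=1$ or $s=1$, then $V$ is a clique or an independent set and $\Gamma$ is degenerate. By Lemma~\ref{lem:deg}(b), all endomorphisms are injective. An endomorphism that preserves $\Eq$ cannot send two classes into one: together with automorphisms, it would then move every finite set into a single class. By Lemma~\ref{lem:orbit}, it is therefore enough to show that every endomorphism $f$ preserves $\Eq$.

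\emph{Case 1: $n<\omega$.} Each class $C_i$ has an infinite subset $C_i'$ that $f$ maps into a single class $C_{\sigma(i)}$. Compose $f$ with an embedding of the graph onto $\bigcup_i C'_i$. The result is an endomorphism that preserves $\Eq$, so $\sigma$ is a permutation. After composing $f$ with an automorphism, $\sigma$ is the identity.

Suppose $f$ sends some $u\notin C_j$ into $C_j$. Let $A$ be finite and $a\in A\setminus C_j$. Some automorphism $\alpha$ maps $C_j$ to itself, $a$ to $u$, and $A\setminus\{a\}$ into $\bigcup_iC_i'$. Then $f(\alpha(A))$ has fewer points outside $C_j$ than $A$ has. Repeating this moves every finite set into $C_j$, a contradiction. So $f$ maps each class into itself.

\emph{Case 2: $n=\omega$.} Let $Y$ be a finite union of classes and let $k\le s$ be finite. We claim that infinitely many classes contain $k$ points that $f$ maps outside $Y$. If $s$ is finite, this holds because $f^{-1}(Y)$ is finite. If $s=\omega$ and the claim fails, then infinitely many classes each have infinitely many points mapped into one and the same class of $Y$. Every finite set has a copy among these points, so $\Gamma$ is degenerate. This proves the claim.

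Suppose $f$ maps an edge $uv$ to a pair of type $N$, and let $A$ be a critical set. We build a copy of $A$ one class at a time. Place a class of $A$ that contains an edge so that this edge becomes $uv$. By the claim, we can place each further class of $A$ in a new class of $V$ so that its image under $f$ is far from all earlier images. On this copy, $f$ destroys an edge and creates none, a contradiction.
\end{proof}

\section{CSPs over homogeneous equivalence relations}\label{sec:cspC}

The \emph{pattern} of a tuple is the partition of its coordinates given by $\Eq$. A relation has \emph{fixed pattern} if all its tuples have the same pattern; the parts are then called its \emph{blocks}.

\subsection{Affine relations}
A subset of $\{0,1\}^k$ is \emph{affine} if it is the solution set of a system of linear equations over $\mathbb F_2$. The empty set is affine.

\begin{lemma}\label{lem:affine}
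If $B\subseteq\{0,1\}^k$ is not affine, then by fixing the values of some coordinates and projecting to two others one obtains a relation with exactly three tuples.
\end{lemma}
\begin{proof}
Suppose this is impossible. Let $I$ be a maximal set of coordinates on which $B$ projects onto $\{0,1\}^I$, and let $j\notin I$. For $a\in\{0,1\}^I$, count the values taken at $j$ by the tuples of $B$ extending $a$. If $a$ and $a'$ differ only at $i$, their counts agree: otherwise we could fix $I\setminus\{i\}$ and project to $(i,j)$. By maximality of $I$, all counts are $1$. So coordinate $j$ is a function $g$ of the coordinates in $I$.

If $g$ is not an affine function, then for some $i\in I$ the effect on $g$ of flipping coordinate $i$ changes when some other coordinate $i'$ is flipped. Fixing $I\setminus\{i,i'\}$ suitably leaves a function of two variables that takes one value exactly three times. The projection to $(i,j)$ then has three tuples. Hence $g$ is affine for every $j$, and $B$ is affine.
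\end{proof}

On $C_2^s$, let $\pi\colon V\to\{0,1\}$ number the two classes. On $C_\omega^2$, fix a map $\beta\colon V\to\{0,1\}$ that is bijective on each class. We apply both maps to tuples entrywise.

\begin{lemma}\label{lem:nae}
$\CSP(\Gamma)$ is {\rm NP}-hard in each of the following cases.
\begin{enumerate}
\item[(a)] $\Gamma$ is a reduct of $C_2^s$ that pp-defines $N$ and a relation $R$ such that $\pi(R)$ is not affine.
\item[(b)] $\Gamma$ is a reduct of $C_\omega^2$ that pp-defines $E$, $\Eq$ and a relation $R$ with fixed pattern such that $\beta(R)$ is not affine.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases we reduce from positive not-all-equal 3-SAT.

(a) The relation $\Eq$ is pp-definable, being the composition of $N$ with itself. So for $c\in\{0,1\}$ we can express $\pi(x)+\pi(r)=c$. Add a new variable $r$ to $R(x_1,\dots,x_k)$. Since an automorphism exchanges the classes, the vector of sums $\pi(x_i)+\pi(r)$ ranges exactly over $\pi(R)$. Lemma~\ref{lem:affine} now gives a pp-definable relation on $(x,y,r)$ on which $(\pi(x)+\pi(r),\pi(y)+\pi(r))$ misses exactly one value $(a,b)$. Compose its three coordinates with the relations that shift $\pi$ by $a$, $b$ and $0$. The result says that $\pi(x),\pi(y),\pi(r)$ are not all equal.

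(b) Add one new variable to each block of $R$, using $\Eq$, and let $r_i$ be the new variable in the block of $x_i$. We can express $\beta(x_i)+\beta(r_i)=c$ by $x_i=r_i$ or by $E(x_i,r_i)$. Since automorphisms can flip each class separately, the vector of these sums ranges exactly over $\beta(R)$. Lemma~\ref{lem:affine} gives a pp-definable relation $F((x,r),(y,r'))$ with fixed pattern in which both pairs lie in $\Eq$ and exactly one of the four combinations of types is missing. After composing $x$ or $y$ with $E$ if necessary, the missing combination is $(=,=)$.

If $x$ and $y$ come from the same block, then $F((x,r),(y,r))$ says that $x,y,r$ lie in one class and are not all equal. Otherwise, $F(p,q)$ says that $p,q\in\Eq$ are far from each other and at least one is an edge. Then $F^E(p,p')$ says that $p,p'\in\Eq$ and at least one is an edge. Indeed, exactly one of $(u,v)$ and $(w,v)$ in its definition is an edge, and $u,v,w$ can be chosen in a new class. So $F^E((x,r),(y,r))$ is the same not-all-equal relation.
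\end{proof}

\subsection{Infinite classes}
In this subsection, $\Gamma$ is a reduct of $C_n^\omega$ with $n\in\{2,\omega\}$ that pp-defines $E$ and $N$. It also pp-defines $\Eq$, which is the composition of $E$ with itself. An \emph{inner fork} is an $E$-fork in which both pairs always lie in $\Eq$.

\begin{lemma}\label{lem:inner}
If there is an inner fork, then $\CSP(\Gamma)$ is {\rm NP}-hard.
\end{lemma}
\begin{proof}
If $F$ is an inner fork, then so is $F^E$. Indeed, $E(u,w)$ forces one of $(u,v)$ and $(w,v)$ to be an edge, and the choices $v=u$ and $v=w$ give witnesses. So we may assume that $F$ is symmetric.

Suppose a witness of $F$ has its two pairs in different classes. Then $F$ relates every edge to every pair of type $=$ in another class, in either order. Choosing $u=v$ and $w$ in one class, and $p,p'$ in another, we find a witness of $F^E$ within a single class. In any case we thus have a symmetric inner fork $F$ with a witness in a single class $C$.

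The equality structure $(C;\ne,F\cap C^4)$ has an NP-hard CSP, by Lemma~\ref{lem:Nfork} with $s=1$. This CSP reduces to $\CSP(\Gamma)$: replace $\ne$ by $E$, and impose $\Eq$ on all pairs of variables.
\end{proof}

\begin{lemma}\label{lem:inj}
Suppose there is no inner fork. Let $R$ be pp-definable, and let $R^\circ$ arise from $R$ by imposing $N$ on some pairs of coordinates. If $R^\circ$ is non-empty and has fixed pattern, then it has a tuple in which two entries are equal only if they are equal throughout $R$.
\end{lemma}
\begin{proof}
We first show that imposing one condition $N(x,y)$ on a pp-definable relation $Q$, with non-empty result, forces no new equality. Suppose it forces a new equality $a=b$. Let $Q'(a,b,u,v)$ be the projection of $Q\wedge\Eq(x,u)\wedge\Eq(y,v)$, where $u,v$ are new variables, and put
\[
F(b,b',u,v)\;:\Longleftrightarrow\;\exists a\,\big(Q'(a,b,u,v)\wedge Q'(a,b',u,v)\wedge\Eq(b,b')\big).
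\]
In $F$, the condition $N(u,v)$ is possible and forces $b=b'$. Also, $Q'$ has a tuple with $a\ne b$, and by moving $u,v$ within their classes we can arrange $b\notin\{u,v\}$. Exchanging $b$ with a new element $b'$ of its class is an automorphism. So $F$ has a tuple with $E(b,b')$, and this tuple satisfies $\Eq(u,v)$.

Now $F^N$ is an inner fork. Indeed, $N(u,w)$ forces $N(u,v)$ or $N(w,v)$, so its two pairs are never both edges. A witness arises from the tuple just found by choosing $w$ in another class. This is a contradiction.

By induction, $R^\circ$ forces the same equalities as $R$. Apply Lemma~\ref{lem:fork} to $R^\circ$ with $O=E$, where $P$ consists of the pairs within blocks on which equality is not forced.
\end{proof}

\begin{proposition}\label{prop:infclasses}
Suppose there is no inner fork. Then $\CSP(\Gamma)$ is in {\rm P} if
\begin{enumerate}
\item[(a)] $n=\omega$ and there is no $N$-fork, or
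\item[(b)] $n=2$ and $\pi(R)$ is affine for every pp-definable $R$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $R\ne\emptyset$ be pp-definable, and impose $N$ on every pair of coordinates where it occurs at all. The result has fixed pattern, and it is non-empty by Lemma~\ref{lem:fork}. Lemma~\ref{lem:inj} gives a generic tuple of $R$, so Lemma~\ref{lem:generic}(a) applies.

(b) Make the instance consistent. Solve the linear system consisting of the conditions $\pi(R)$ for all its constraints $R$, and reject if there is no solution. Otherwise place the variables in the two classes as the solution prescribes, giving $x$ and $y$ the same value exactly when $L_{xy}$ is equality. The constraints on two and three variables ensure that this is possible.

We check that this assignment satisfies each constraint $R$. Some $t\in R$ has the same pattern as the assignment. Add an unconstrained coordinate to $R$, extend $t$ so that it meets both classes, and impose $N$ wherever the extended tuple has type $N$. As there are only two classes, this fixes the pattern. The tuple given by Lemma~\ref{lem:inj}, without its extra coordinate, is a copy of the assigned tuple.
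\end{proof}

\subsection{Classes of size two}

\begin{proposition}\label{prop:two}
Let $\Gamma$ be a reduct of $C_\omega^2$ that pp-defines $E$ and $N$ and has no $N$-fork. Suppose that $\beta(R)$ is affine for every pp-definable $R$ with fixed pattern. Then $\CSP(\Gamma)$ is in {\rm P}.
\end{proposition}
\begin{proof}
Make the instance consistent. By the constraints on three variables, the condition $L_{xy}\subseteq\Eq$ partitions the variables into groups. Reserve a different class of $V$ for each group. An assignment that sends each group into its class is determined by its $\beta$-values. It satisfies a constraint $R$ exactly when these values lie in $\beta(R^\circ)$, where $R^\circ$ is $R$ with $N$ imposed between different groups. Each $\beta(R^\circ)$ is affine, so Gaussian elimination decides whether there is a solution of this form.

It remains to show that for any solution $\sigma$, the assignment of this form with the same $\beta$-values is again a solution. Fix a constraint $R$. By consistency, each pair of its variables from different groups has type $N$ in some tuple of $R$. We claim that this stays true as we impose on $R$, one at a time, the types that $\sigma$ gives to the pairs within groups. Lemma~\ref{lem:fork} then gives a tuple of $R$ with these types within groups and type $N$ between groups, as required.

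Suppose that imposing the type $O$ on a pair $(u,v)$ within a group rules out type $N$ on a pair $p$. Let $F(p,u,v)$ be the projection of the relation just before this step. In the definition of $F^E$, the vertices $u,v,w$ lie in one class and $u\neq w$. So exactly one of $(u,v)$ and $(w,v)$ has type $O$, and no tuple of $F^E$ has both pairs in $N$. On the other hand, take $(p,u,v)\in F$ with $p\in N$, and let $w$ be the neighbour of $u$. Then $(w,v)$ has type $O$, so it extends to a copy $(p',w,v)$ of the tuple of $F$ given by $\sigma$. Hence $(p,p')\in F^E$. By symmetry $F^E$ is an $N$-fork, a contradiction.
\end{proof}

\section{Summary for the homogeneous equivalence relations}\label{sec:sumC}

\begin{theorem}\label{thm:equiv2}
Let $\Gamma$ be a non-degenerate finite-signature reduct of $C_n^s$, where $n=\omega$ or $s=\omega$. Then $\CSP(\Gamma)$ is {\rm NP}-complete if one of the following holds, and in {\rm P} otherwise.
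\begin{enumerate}
\item[(1)] One of $n,s$ is finite and at least $3$.
\item[(2)] $n=\omega$ and there is an $N$-fork.
\item[(3)] $s=\omega$ and there is an inner fork.
\item[(4)] $n=2$ and $\pi(R)$ is not affine for some pp-definable $R$.
\item[(5)] $s=2$, $\Eq$ is pp-definable, and $\beta(R)$ is not affine for some pp-definable $R$ with fixed pattern.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:endC}, we have $n,s\ge2$, and $E$ and $N$ are pp-definable. In case~(1), either $N$ expresses graph $n$-colouring or $E$ expresses graph $s$-colouring. So assume $n,s\in\{2,\omega\}$. Cases (2) to~(5) are NP-hard by Lemmas~\ref{lem:Nfork}, \ref{lem:inner} and~\ref{lem:nae}.

Suppose none of the cases holds. If $s=\omega$, apply Proposition~\ref{prop:infclasses}. If $s=2$, apply Proposition~\ref{prop:two} when $\Eq$ is pp-definable, and Lemma~\ref{lem:generic} when it is not.
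\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
By Theorem~\ref{thm:equiv2}, Lemma~\ref{lem:deg}(a) and Corollary~\ref{cor:equality}, only finite equality structures remain. If such a structure has one element, or has a non-injective endomorphism, then by Lemma~\ref{lem:deg}(b) it suffices to test a constant assignment. Otherwise $\ne$ is pp-definable by Lemma~\ref{lem:orbit}. With at least three elements, this expresses an NP-hard colouring problem. With two elements, either Lemma~\ref{lem:nae}(a) applies with $s=1$, or all relations are affine and Gaussian elimination solves the CSP.
\end{proof}

\section{Outlook}

Our argument uses the forbidden clique twice: it provides the negative clauses in the hardness reduction, and it lets us separate the two pairs of a fork. The random graph has no such obstruction, and some of its reducts with forks are tractable~\cite{BP}. It would be interesting to have an equally direct proof in that case. We also do not know whether Proposition~\ref{prop:endH} has a short proof that avoids Theorem~\ref{thm:NR}.

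\end{document}
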